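# The Matrix–Vector Complexity of Linear Systems with a Small Numerical Nullity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose the singular values of an $n\times n$ matrix lie in $[1/\kappa,1]$, except for at most $k$ larger ones and at most $r$ smaller ones, the latter bounded from below by $\theta_1/\kappa\le\dots\le\theta_r/\kappa$. We prove that solving a linear system with such a matrix to a relative error $\epsilon$ takes, in the worst case,
$$\Theta\Big(\min\Big\{n,\ k+\kappa\log\frac{1}{\epsilon\,\theta_1\cdots\theta_r}\Big\}\Big)$$
matrix–vector products. For positive definite matrices the same holds with $\sqrt\kappa$ in place of $\kappa$. We assume that $\kappa\ge 10^6$, $\theta_r\le(2r)^{-C_0}$ and $\epsilon\le\epsilon_0\theta_1/\theta_r$, for absolute constants $C_0$ and $\epsilon_0$. The lower bound holds in every dimension and covers all adaptive randomized algorithms that use exact arithmetic and products with the matrix and its transpose. The cost of the small singular values persists when a rank-$r$ additive preconditioner is supplied for free.

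We also prove that $\ell$ right-hand sides cost the order of $\ell$ separate solves, up to the trivial bound $n$, provided $\kappa\ge10^6$ and $\epsilon$ is polynomially small in $\ell$. For arbitrary lower bounds on the singular values and $\epsilon\le\epsilon_0$ we determine the complexity within a logarithmic factor.

**Key Words:** Linear systems of equations, Numerical nullity, Additive preconditioning, Augmentation, Matrix–vector products, Lower bounds, Gaussian random matrices

## 1 Introduction

### 1.1 Ill conditioning caused by a few singular values

Pan, Qian and Zheng [PQZ11] study matrices of a small numerical nullity $r$, which are well conditioned apart from $r$ tiny singular values. They add a random matrix of rank $r$ to remove the ill conditioning, and then recover the solution of the original system from $r+1$ highly accurate solutions of well conditioned systems. Krylov iterations pay a similar price, roughly one accurate solve per tiny singular value [AL86]. A very large singular value, in contrast, costs only one extra iteration.

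It is natural to ask whether a better use of randomization can remove this asymmetry. The output is a single vector, so an algorithm is not obviously forced to find all $r$ trailing singular vectors, let alone to find each of them accurately. The complexity of these systems is Problem 2.7 of the collection [A+26]. We answer it for algorithms that access the matrix through matrix–vector products.

### 1.2 The sharp bound

Let all singular values of an $n\times n$ matrix $A$ lie in $[1/\kappa,1]$, apart from at most $k$ larger and at most $r$ smaller ones. Let the $i$th smallest be at least $\theta_i/\kappa$, where $\theta_1\le\dots\le\theta_r$. Assume
$$\kappa\ge10^6,\qquad \theta_r\le(2r)^{-C_0},\qquad \epsilon\le\epsilon_0\,\theta_1/\theta_r \tag{1.1}$$
for absolute constants $C_0$ and $\epsilon_0$. If $r=0$, assume only $\kappa\ge10^6$ and $\epsilon\le\epsilon_0$. Theorem 6.2 shows that
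$$\Theta\Big(\min\Big\{n,\ k+\kappa\Big(\log\frac1\epsilon+\sum_{i=1}^r\log\frac1{\theta_i}\Big)\Big\}\Big) \tag{1.2}$$
products with $A$ and $A^T$ are necessary and sufficient to approximate $A^{-1}\mathbf b$ to a relative error $\epsilon$. For positive definite matrices $\kappa$ is replaced by $\sqrt\kappa$.

Thus the product $\theta_1\cdots\theta_r$ acts as an additional accuracy requirement. A deterministic Krylov method with a single starting vector attains (1.2), unless reading the whole matrix is cheaper. Hence, under (1.1), sketching, block iterations, deflation and preconditioners built from products save at most a constant factor in the worst case. If no lower bound on the tiny singular values is given, then a single one already forces $\Omega(n)$ products.

When all $\theta_i$ are equal, (1.1) allows a constant $\epsilon$. Some polynomial relation between $\theta_r$ and $r$ is unavoidable (Remark 6.1).

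### 1.3 Additive preconditioning and several right-hand sides

Our hard matrices become well conditioned after the addition of one fixed diagonal matrix of rank at most $r$. So the difficulty does not lie in finding an additive preconditioner. For equal $\theta_i=\theta$ satisfying (1.1), a solver that is given the preconditioner still needs the order of $\min\{n,r\kappa\log(1/\theta)\}$ products, which is the cost of $r$ well conditioned solves to accuracy $\theta$.

Applying the reduction of [PQZ11] to this lower bound gives a result about well conditioned matrices. For $\kappa\ge10^6$ and $\epsilon\le(2\ell)^{-2C_0}$, solving $\ell$ systems with a common matrix takes $\Theta(\min\{n,\ell\kappa\log(1/\epsilon)\})$ products (Theorems 5.2 and 6.1). We also obtain a lower bound for estimating the smallest singular value (Corollary 5.1).

### 1.4 Arbitrary lower bounds on the singular values

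Suppose only that $\|A\|\le1$ and that the $i$th smallest singular value is at least $\mu_i$ for every $i$, where $\mu_1\le1/2$. For $\epsilon\le\epsilon_0$ the complexity is then $\min\{n,\min_i i/\mu_i\}$, within a factor $O(\log\frac1{\epsilon\mu_1})$ (Theorem 6.3).

### 1.5 The method of proof

We use augmentation to create ill conditioning. We border a well conditioned matrix, built from a rectangular Gaussian matrix $X$, by $r$ rows and columns. The resulting Schur complement is proportional to $G-\Psi$, where the $r\times r$ matrix $\Psi$ depends on $X$. We choose the corner block as $G=\Psi+S$ for a tiny random matrix $S$, and we disclose $G$. To learn $S$, the algorithm must compute $\Psi$ accurately.

Each query shrinks the volume of a certain residual matrix only slightly. A large deviation bound shows that knowledge of $G$ does not change this. As long as the volume is large, $S$ remains undetermined along a line of rank-one perturbations. We choose the distribution of $S$ so that one such line leaves even the order of magnitude of the solution uncertain.

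### 1.6 Related and further works

The upper bound in (1.2) is essentially due to Axelsson and Lindskog [AL86]. We include a proof in the form that we need.

For deterministic algorithms the optimality of Krylov methods is classical [N92], but the adversary arguments used there do not cover random starting vectors. For randomized algorithms, Braverman, Hazan, Simchowitz and Woodworth [BHSW20] proved lower bounds by using square Wishart matrices. The bound $\Omega(k)$ for large singular values is in [DLNR25]. The bound $\Omega(\kappa\log(1/\epsilon))$, in sufficiently large dimension, is in [DEM26]; see also the reduction to block Krylov methods in [CDLLN23]. Simchowitz, El Alaoui and Recht [SER18] proved a bound proportional to $r$ for algorithms that must output $r$ approximate eigenvectors. None of these bounds contains the term $\kappa\sum_i\log(1/\theta_i)$.

We borrow three ideas.

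- The unexplored part of a Gaussian matrix remains Gaussian (see [BHSW20], and [DMMM26] for a recent use).
- A solver yields an estimate of the smallest singular value [D83], and this estimate can be hard to obtain [BHSW20].
- A determinant can measure progress in several directions at once [SER18].

The lower bound in Theorem 6.3 is close to what the method of [BHSW20] gives. Our main contributions are Theorem 4.1 and the sharp bounds that follow from it.

We count products in exact arithmetic. Our lower bounds do not apply to algorithms that read the entries of the matrix, such as those of [DS25]. It would be interesting to remove the logarithmic gap in Theorem 6.3 and to treat spectra with many separate clusters.

### 1.7 Organization of the paper

Section 2 contains definitions and auxiliary estimates. In Section 3 we describe what adaptive queries reveal about a Gaussian matrix. In Section 4 we prove that a small Schur complement stays hidden. Section 5 deduces the lower bounds, and Section 6 matches them.

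## 2 Definitions and auxiliary results

### 2.1 Notation

All matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_j(A)$ for the $j$th largest singular value and $A^+$ for the Moore–Penrose inverse. Logarithms are natural. A *Gaussian* matrix has independent standard normal entries. The constants in $O$, $\Omega$ and $\Theta$ are absolute.

We fix a sufficiently large absolute constant $C_1$, then a sufficiently large absolute constant $C_0$, and we put $\epsilon_0=2^{-2C_0}$.

### 2.2 Input classes and the cost of a solver

**Definition 2.1.** Let $k+r<n$, $\kappa\ge1$ and $\theta=(\theta_1,\dots,\theta_r)$, where $0<\theta_1\le\dots\le\theta_r\le1$. The class $\mathbb A_1(n,k,\kappa,\theta)$ consists of the $n\times n$ matrices $A$ such that
$$\sigma_{k+1}(A)\le1,\qquad\sigma_{n-r}(A)\ge1/\kappa,\qquad\sigma_{n+1-i}(A)\ge\theta_i/\kappa\quad(i=1,\dots,r).$$
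The class $\mathbb A_2(n,k,\kappa,\theta)$ consists of its symmetric positive definite members. The index $h\in\{1,2\}$ distinguishes the two cases, and $\theta=\emptyset$ means $r=0$. We write
$$\Delta=\sum_{i=1}^r\log(1/\theta_i).$$
We call $\theta$ *admissible* if $r\ge1$ and $\theta_r\le(2r)^{-C_0}$. In that case
$$\Delta\ge C_0\,r\log(2r). \tag{2.1}$$

A *query* to a matrix is its product, or the product of its transpose, with a vector. An algorithm may choose its queries adaptively and at random. All other computation is free and may be any Borel function of the available data.

An *$\epsilon$-solver* for a class receives a vector $\mathbf b$ and makes queries to $A$. For every $A$ in the class and every $\mathbf b$, it must output with probability at least $2/3$ a vector $\hat{\mathbf x}$ such that
$$\|\hat{\mathbf x}-\mathbf x\|\le\epsilon\|\mathbf x\|,\qquad \mathbf x=A^{-1}\mathbf b.$$
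Its cost is its maximum number of queries. On inputs outside the class we stop it after that many queries.

**Fact 2.1.** *At a constant factor in cost, an $\epsilon$-solver can be made to achieve the error $3\epsilon$ with probability at least $0.99$.*

*Proof.* Repeat it a constant number of times, so that with probability $0.99$ more than half of the outputs are correct. Among the balls that are centered at an output and contain more than half of the outputs, take a smallest one and return its center. The radius is at most $2\epsilon\|\mathbf x\|$, and the ball contains a correct output. □

### 2.3 Gaussian matrices

**Theorem 2.1.** *Let $Z$ be a $p\times(p+q)$ Gaussian matrix.*

*(a) [DS01, Theorem II.13]. For $t>0$, each of the bounds $\sigma_1(Z)\le\sqrt{p+q}+\sqrt p+t$ and $\sigma_p(Z)\ge\sqrt{p+q}-\sqrt p-t$ fails with probability at most $e^{-t^2/2}$.*

*(b) [HMT11, Proposition 10.4]. If $p\ge2$ and $q\ge4$, then $\sigma_p(Z)\ge q/(6\sqrt{p+q})$ with probability at least $1-2^{-q}$.*

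**Lemma 2.1.** *Let $Z$ be an $r\times(r+\nu)$ Gaussian matrix. Let the columns of $B$ be an orthonormal basis of its row space, chosen as a function of that space. Given $B$, the matrix $J=(ZB)^{-1}$ has density proportional to*
$$\varphi(J)=|\det J|^{-\nu-2r}\exp(-\|J^{-1}\|_F^2/2). \tag{2.2}$$

*Proof.* By the linear Blaschke–Petkantschin formula [SW08, Theorem 7.2.1], the conditional density of $H=ZB$ is proportional to $|\det H|^\nu e^{-\|H\|_F^2/2}$. The substitution $H=J^{-1}$ has Jacobian $|\det J|^{-2r}$. □

We also use the standard bound
$$\Pr\{|z_1|\le\delta/\sqrt r\}\le\delta \tag{2.3}$$
for a uniformly random unit vector $\mathbf z\in\mathbb R^r$.

### 2.4 Positive definite matrices that are likely to be nearly singular

Put $\alpha=1/(C_1\log(2r))$. Throughout the paper, $W$ is a random $r\times r$ positive definite matrix with the density
$$f(W)=c^{-1}(\det W)^{\alpha-1}e^{-\operatorname{tr}W},\qquad c=\pi^{r(r-1)/4}\prod_{j=0}^{r-1}\Gamma(\alpha+j/2)\ge2^{-r}. \tag{2.4}$$
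The value of $c$ is the multivariate gamma integral [M82, Section 2.1]. The law of $W$ is invariant under orthogonal conjugation. Scaling the integral gives $\mathbb E\operatorname{tr}W=r(\alpha+\frac{r-1}2)\le r^2$.

**Lemma 2.2.** *(a) Let $\mathbf u$ be a unit vector. On a line with direction $\mathbf u\mathbf u^T$ that meets the positive definite cone, $s=1/(\mathbf u^TW^{-1}\mathbf u)$ is an affine coordinate with slope one. The cone corresponds to $s>0$, and there $f$ is proportional to $s^{\alpha-1}e^{-s}$.*

*(b) For $0<x<1$ we have $\Pr\{\|W^{-1}\|>10^6r\,x^{-1/\alpha}\}\le1.01x+0.001$.*

*Proof.* (a) The number $s$ is the Schur complement of the compression of $W$ to $\mathbf u^\perp$, and this compression is constant on the line. So $\det W$ is proportional to $s$, and $\operatorname{tr}W-s$ is constant.

(b) By (a), the variable $s=1/(W^{-1})_{11}$ has density $s^{\alpha-1}e^{-s}/\Gamma(\alpha)$. Hence $\Pr\{s\le x^{1/\alpha}\}\le x/\Gamma(1+\alpha)\le1.01x$. Also $1/s\ge z_1^2\|W^{-1}\|$, where $\mathbf z$ is the leading unit eigenvector of $W^{-1}$. Apply (2.3) with $\delta=0.001$. □

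**Lemma 2.3.** *Let $s_0>0$ and $s_*\ge1$. Suppose a random variable $s$ on $(0,\min\{s_0,s_*\})$ has density proportional to*
$$s^{\alpha-1}e^{-s}(1-s/s_0)^{-1/2}\psi(s),\qquad\text{where }\sup\psi\le1.02\inf\psi.$$
*Then $\Pr\{s\le3^{-1/\alpha}\}\ge0.3$.*

*Proof.* First let $\psi=1$ and put $b=\min\{1,s_0\}$. On $(0,\alpha b]$ the displayed function equals $(1+O(\alpha))s^{\alpha-1}$, so its integral there is at least $b^\alpha/(2\alpha)$. Its integral over $(\alpha b,s_0/2)$ is $O(b^\alpha\log(1/\alpha))$. Its integral over $(s_0/2,s_0)$ is $O(s_0^\alpha e^{-s_0/2})=O(b^\alpha)$.

Therefore $s\le\alpha b$ with probability $1-O(\alpha\log(1/\alpha))$. Given this event, $s\le3^{-1/\alpha}$ with probability at least $(1-O(\alpha))/3$, because $\alpha b\le1$. A general $\psi$ changes probabilities by a factor of at most $1.02$. The claim follows since $C_1$ is large. □

## 3 Adaptive queries to a rectangular Gaussian matrix

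In this section $X$ is an $m\times(m+\nu)$ Gaussian matrix, where $1\le r\le\nu\le m/20$. Let $U$ consist of the first $r$ columns of $I_m$, and put
$$\Psi=\nu\,U^T(XX^T)^{-1}U=\nu\,(X^+U)^T(X^+U). \tag{3.1}$$
We fix a deterministic algorithm that makes $t\le m/200$ queries to $X$.

### 3.1 One step of elimination per query

**Theorem 3.1.** *One can reveal data about $X$ in $t$ rounds so that the data of the first $j$ rounds determine the first $j$ answers and have the following properties.*

*(a) $X=X_j'+Q_jX_jP_j^T$, where the data determine $X'_j$, $Q_j$ and $P_j$, and where $X_j$ is an $(m-j)\times(m+\nu-j)$ Gaussian matrix independent of the data.*

*(b) The data determine matrices $R_j$, $E_j$ and $F_j$ such that $\|E_j\mathbf z\|\ge\|\mathbf z\|$ for all $\mathbf z$ and*
$$\{\mathbf w:X\mathbf w=U\mathbf y\}=\{E_j\mathbf z+F_j\mathbf y:X_j\mathbf z=R_j\mathbf y\}\quad\text{for all }\mathbf y\in\mathbb R^r. \tag{3.2}$$

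*Proof.* Begin with $X_0=X$, $R_0=U$, $E_0=I$ and $F_0=O$. By (a), the next answer is determined by $X_j^T\mathbf q$ or by $X_j\mathbf p$, for a unit vector $\mathbf q$ or $\mathbf p$ that depends on the data.

In the first case reveal $X_j^T\mathbf q=a\mathbf p$, where $a>0$ and $\|\mathbf p\|=1$, and then reveal $X_j\mathbf p$. In the second case reveal $X_j\mathbf p=a\mathbf q$ in the same way, and then reveal $X_j^T\mathbf q$. In orthonormal bases that begin with $\mathbf q$ and $\mathbf p$ we obtain, respectively,
$$X_j=\begin{pmatrix}a&\mathbf 0^T\\ \mathbf g&X_{j+1}\end{pmatrix}\qquad\text{or}\qquad X_j=\begin{pmatrix}a&\mathbf g^T\\ \mathbf 0&X_{j+1}\end{pmatrix}.$$
By orthogonal invariance, $\mathbf g$ and $X_{j+1}$ are Gaussian and are independent of each other, of $a$, $\mathbf p$, $\mathbf q$, and of the earlier data. This gives (a).

In the same bases write $R_j=\binom{\mathbf c^T}{R'}$ and $\mathbf z=\binom{z_1}{\mathbf z'}$. The system $X_j\mathbf z=R_j\mathbf y$ is equivalent to $X_{j+1}\mathbf z'=R_{j+1}\mathbf y$ together with a formula for $z_1$. In the two cases these are
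$$R_{j+1}=R'-\mathbf g\mathbf c^T/a,\qquad z_1=\mathbf c^T\mathbf y/a, \tag{3.3}$$
$$R_{j+1}=R',\qquad z_1=(\mathbf c^T\mathbf y-\mathbf g^T\mathbf z')/a. \tag{3.4}$$
Thus $\mathbf z=E'\mathbf z'+F'\mathbf y$ with $\|E'\mathbf z'\|\ge\|\mathbf z'\|$. Substitution into (3.2) gives (b). □

### 3.2 The volume of the residual

Put $\delta_j=\det(R_j^TR_j)$, so that $\delta_0=1$.

**Theorem 3.2.** *Almost surely $\delta_t>0$, and $\mathbb E\,\delta_t^{-\nu}\le e^{\nu^2/10}$.*

*Proof.* Condition on the first $j$ rounds, and put $d=m-j-r$ and $d'=m+\nu-j$. We claim that
$$\delta_{j+1}/\delta_j=\eta/a^2,$$
where $\eta$ is stochastically at least $\chi^2_d$ and $a^2$ is stochastically at most $\chi^2_{d'}$. The ratio does not change if $R_j$ is multiplied on the right by an invertible matrix. So we may assume that $R_j$ has orthonormal columns.

In case (3.4) the ratio is $1-\|R_j^T\mathbf q\|^2$, and $a\mathbf q$ is a Gaussian vector in $\mathbb R^{m-j}$. The claim holds with $\eta$ equal to the squared distance from $a\mathbf q$ to the range of $R_j$.

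In case (3.3) we have $a^2\sim\chi^2_{d'}$. Rotate the columns of $R_j$ so that $\mathbf c=(\cos\phi)\mathbf e_1$ with $0\le\phi\le\pi/2$. The last $r-1$ columns of $R'$ are then orthonormal. Its first column $\mathbf u'$ is orthogonal to them and has norm $\sin\phi$. Only the first column changes in (3.3), and so
$$\eta=\|a\mathbf u'-(\cos\phi)\mathbf g'\|^2,$$
where $\mathbf g'$ is the projection of $\mathbf g$ onto the $d$-dimensional orthogonal complement of the last $r-1$ columns.

A noncentral chi-square variable increases stochastically with its noncentrality. Hence $\eta$ decreases stochastically if we replace $a$ by the norm of an independent Gaussian vector $\mathbf g''\in\mathbb R^d$. By the rotation invariance of $\mathbf g'$, the result has the law of $\|(\sin\phi)\mathbf g''-(\cos\phi)\mathbf g'\|^2$, which is $\chi^2_d$. This proves the claim.

Now $\mathbb E(\chi^2_{d'})^{2\nu}\le(d'+4\nu)^{2\nu}$ and $\mathbb E(\chi^2_d)^{-2\nu}\le(d-4\nu)^{-2\nu}$. Also $d-4\nu\ge m/2$ and $d'-d\le2\nu$. The Cauchy–Schwarz inequality gives
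$$\mathbb E(\delta_{j+1}/\delta_j)^{-\nu}\le\Big(\frac{d'+4\nu}{d-4\nu}\Big)^\nu\le e^{20\nu^2/m}.$$
Multiply these conditional bounds over the $t\le m/200$ rounds. □

### 3.3 A direction in which $\Psi$ remains undetermined

**Theorem 3.3.** *Fix an $r\times r$ positive definite matrix $D$. After round $t$ one can reveal further data so that $X$ is determined by all the data and one real parameter $\tau$. The data determine unit vectors $\mathbf u,\boldsymbol\xi\in\mathbb R^r$, numbers $\tau_0,\beta$ and matrices $\Psi_0,J_0$ with the following properties.*

*(a) $\Psi=\Psi_0+\beta(\tau-\tau_0)^2D^{1/2}\mathbf u\mathbf u^TD^{1/2}$, and $\beta\ge(\delta_t/\det D)^{1/r}$.*

*(b) Given the data, $\tau$ has density proportional to $\varphi(J)$, where $J=J_0+\tau\boldsymbol\xi\mathbf e_r^T$ and $\varphi$ is defined in (2.2).*

*(c) Unconditionally, $\|J^{-1}\|_F^2\sim\chi^2_{r(r+\nu)}$.*

*Proof.* Omit the subscript $t$ of $R$, $E$ and $F$, and put $\Sigma=R^TR$. Let $\mathbf u$ be a unit eigenvector for the smallest eigenvalue $\rho^2$ of $D^{1/2}\Sigma^{-1}D^{1/2}$. Then $\rho^{-2}\ge(\delta_t/\det D)^{1/r}$. Put
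$$\mathbf v=D^{1/2}\mathbf u,\qquad\mathbf y_*=\Sigma^{-1}\mathbf v/\rho^2,\qquad\mathbf q=\rho R\mathbf y_*.$$
Then $\mathbf v^T\mathbf y_*=1$, $\|\mathbf q\|=1$ and $\mathbf q^TR=\mathbf v^T/\rho$. Choose an orthonormal basis $\tilde U$ of the range of $R$ whose last column is $\mathbf q$.

Reveal $(I-\tilde U\tilde U^T)X_t$. Its null space $\mathcal N$ has dimension $r+\nu$. Also reveal the restriction of $\tilde U^TX_t$ to $\mathcal N^\perp$. The restriction $Z$ of $\tilde U^TX_t$ to $\mathcal N$ is still an $r\times(r+\nu)$ Gaussian matrix. Reveal its row space, define $B$ and $J$ as in Lemma 2.1, and regard the columns of $B$ as vectors of $\mathcal N$. Since $\|J^{-1}\|_F=\|Z\|_F$, we have (c).

The data now determine $\ker X_t$, which is the orthogonal complement of the range of $B$ in $\mathcal N$. They therefore determine $\ker X=E\ker X_t$ and the orthogonal projector $\Pi$ onto $(\ker X)^\perp$. The solutions of $X_t\mathbf z=R\mathbf y$ form the set $BJ\tilde U^TR\mathbf y+\ker X_t$. By (3.2),
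$$X^+U\mathbf y=MJ\tilde U^TR\mathbf y+\Pi F\mathbf y,\qquad M=\Pi EB. \tag{3.5}$$
For every $\boldsymbol\xi\in\mathbb R^r$,
$$\|M\boldsymbol\xi\|=\min_{\mathbf z\in\ker X_t}\|E(B\boldsymbol\xi+\mathbf z)\|\ge\min_{\mathbf z\in\ker X_t}\|B\boldsymbol\xi+\mathbf z\|=\|\boldsymbol\xi\|. \tag{3.6}$$

Reveal the first $r-1$ columns of $J$. If $\mathbf y\perp\mathbf v$, then the last coordinate of $\tilde U^TR\mathbf y$ vanishes, so the data determine $X^+U\mathbf y$. These vectors span a space of dimension $r-1$. Choose a unit vector $\boldsymbol\xi$ such that $M\boldsymbol\xi$ is orthogonal to this space. Finally reveal the component of $J\mathbf e_r$ orthogonal to $\boldsymbol\xi$, and put $\tau=\boldsymbol\xi^TJ\mathbf e_r$. Lemma 2.1 gives (b).

Since $\tilde U^TR\mathbf y_*=\mathbf e_r/\rho$, formula (3.5) shows that $X^+U\mathbf y_*$ is a known vector plus $\tau M\boldsymbol\xi/\rho$. By (3.1) and the choice of $\boldsymbol\xi$, the vector $\Psi\mathbf y$ does not depend on $\tau$ when $\mathbf y\perp\mathbf v$. The number $\mathbf y_*^T\Psi\mathbf y_*$ is quadratic in $\tau$, with leading coefficient $\beta=\nu\|M\boldsymbol\xi\|^2/\rho^2$, and $\beta\ge\rho^{-2}$ by (3.6). Completing the square gives (a). □

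## 4 A small Schur complement stays hidden

Let $\theta$ be admissible, $\nu=\lceil\Delta\rceil$ and $m\ge20\nu$. Let $X$ be as in Section 3, and let $W$ be independent of $X$ with density (2.4). Define
$$D=\operatorname{diag}(\theta_i^{1/2})_{i=1}^r,\qquad S=D^{1/2}WD^{1/2},\qquad G=\Psi+S,$$
$$Y=X/\sqrt{m+\nu},\qquad\gamma=\nu/(m+\nu).$$
Let $\mathcal E$ be the event that all singular values of $Y$ lie in $[\gamma/6,3]$ and that
$$\|\Psi\|\le4,\qquad\operatorname{tr}W\le1000r^2,\qquad\|W^{-1}\|\le\theta_r^{-1/4}.$$

**Lemma 4.1.** *$\Pr\mathcal E\ge0.995$. On $\mathcal E$ we have $\|S\|\le1$, and the $i$th smallest eigenvalue of $S$ is at least $\theta_i^{3/4}$.*

*Proof.* The matrix $\nu\Psi^{-1}$ is the Gram matrix of the projections of the first $r$ rows of $X$ onto the null space of the other rows. It thus equals $ZZ^T$ for an $r\times(r+\nu)$ Gaussian matrix $Z$. By (2.1), $r\le\nu/16$. So by Theorem 2.1 the conditions on $Y$ and $\Psi$ fail with probability $O(e^{-\nu/32})$, which is less than $0.001$.

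Markov's inequality bounds the failure probability for the trace by $0.001$. For the last condition apply Lemma 2.2(b) with $x=0.001$, and note that $10^6r\,1000^{1/\alpha}\le(2r)^{C_0/4}$. Finally, on $\mathcal E$ we have $\theta_r^{1/4}D\preceq S\preceq1000r^2D$, which gives the bounds on $S$. □

An algorithm that is given $G$ has information about $X$. The next lemma bounds the effect of this information.

**Lemma 4.2.** *Let $\mathcal B$ be a Borel set of pairs $(G,X)$. Then*
$$\Pr\big(\{(G,X)\in\mathcal B\}\cap\mathcal E\big)\le e^{r\Delta}\sup_{G_0}\Pr\{(G_0,X)\in\mathcal B\},$$
*where the supremum is over fixed symmetric matrices $G_0$.*

*Proof.* Let $f_S$ be the density of $S$. The law of $(G,X)$ has density $f_S(G-\Psi(X))$ with respect to the product of Lebesgue measure and the Gaussian law.

The map $W\mapsto S$ has Jacobian $(\det D)^{(r+1)/2}=e^{-(r+1)\Delta/4}$. On $\mathcal E$ we have $(\det W)^{\alpha-1}\le\theta_r^{-r/4}\le e^{\Delta/4}$. Hence $f_S\le2^re^{3r\Delta/4}$ on $\mathcal E$. Also $\|G\|\le5$ on $\mathcal E$, which confines $G$ to a set of volume at most $10^{r^2}$. By (2.1), the product of these two bounds is at most $e^{r\Delta}$. □

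**Theorem 4.1.** *No randomized algorithm that is given $G$ and makes at most $m/200$ queries to $X$ can estimate $\|W^{-1}\|$ within a factor $2000r$ with probability at least $0.9$.*

*Proof.* Suppose that such an algorithm exists, and call its output $\zeta$. By fixing its internal randomness we may assume that it is deterministic. For each value of $G$, apply Theorems 3.1–3.3 to the resulting algorithm and the matrix $D$. Let $\mathcal F$ denote $G$ together with all the revealed data and the sign of $\tau-\tau_0$. Then $\zeta$ is a function of $\mathcal F$.

*Step 1. The volume remains large.* Fix $G_0$, and run the algorithm with $G_0$ in place of $G$. Theorem 3.2 and Markov's inequality give
$$\Pr\{\delta_t<e^{-\Delta/4}\}\le e^{\nu^2/10-\nu\Delta/4}\le e^{-\Delta^2/8}.$$
Theorem 3.3(c) and the bound $\Pr\{\chi^2_d>x\}\le2^{d/2}e^{-x/4}$ give
$$\Pr\{\|J^{-1}\|_F>\Delta\}\le e^{r\Delta-\Delta^2/4}.$$
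By (2.1), the sum of these bounds is less than $0.001e^{-r\Delta}$.

Now return to the true matrix $G$, and apply Lemmas 4.1 and 4.2. Since $\det D=e^{-\Delta/2}$, with probability at least $0.994$ we have
$$\beta\ge e^{\Delta/(4r)},\qquad\|J^{-1}\|_F\le\Delta,\qquad\operatorname{tr}W\le s_*:=1000r^2. \tag{4.1}$$

*Step 2. The conditional law.* Since $S=G-\Psi$, Theorem 3.3(a) gives
$$W=W_0-\beta(\tau-\tau_0)^2\mathbf u\mathbf u^T,$$
where $W_0$ is a function of $\mathcal F$. By Lemma 2.2(a),
$$s:=1/(\mathbf u^TW^{-1}\mathbf u)=s_0-\beta(\tau-\tau_0)^2$$
for a number $s_0>0$ that is also a function of $\mathcal F$.

Use the joint density from the proof of Lemma 4.2 together with Theorem 3.3(b). Given $\mathcal F$, the parameter $\tau$ has density proportional to $\varphi(J)f(W)$ on a half-line with endpoint $\tau_0$. After the change of variable from $\tau$ to $s$, the conditional density of $s$ on $(0,s_0)$ is proportional to
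$$s^{\alpha-1}e^{-s}(1-s/s_0)^{-1/2}\varphi(J). \tag{4.2}$$

*Step 3. The last factor is nearly constant.* Consider the segment of the half-line on which $0<s\le s_*$. Call $\mathcal F$ *regular* if $\beta\ge e^{\Delta/(4r)}$ and $\|J^{-1}\|_F\le\Delta$ at some point of this segment. Since $s\le\mathbf u^TW\mathbf u\le\operatorname{tr}W$, the event (4.1) implies that $\mathcal F$ is regular and $s\le s_*$.

For regular $\mathcal F$, the length of the segment in the variable $\tau$ is at most
$$\sqrt{s_*/\beta}\le32re^{-\Delta/(8r)}\le\frac1{1400\Delta^3}.$$
The last inequality holds because $\Delta/r\ge C_0\log(2r)$ and $C_0$ is large. The Neumann series now gives $\|J^{-1}\|_F\le2\Delta$ on the whole segment. There
$$\Big|\frac{d}{d\tau}\log\varphi(J)\Big|\le(\nu+2r)\|J^{-1}\|_F+\|J^{-1}\|_F^3\le14\Delta^3.$$
So $\varphi(J)$ varies on the segment by a factor of at most $e^{0.01}$. Lemma 2.3 applies to (4.2) and gives
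$$\Pr\{s\le3^{-1/\alpha}\mid\mathcal F,\ s\le s_*\}\ge0.3\qquad\text{for regular }\mathcal F. \tag{4.3}$$

*Step 4. The estimate fails too often.* Put $\zeta_0=2\cdot10^9r^22^{1/\alpha}$. Lemma 2.2(b) with $x=1/2$, together with the assumed success probability, gives $\Pr\{\zeta\le\zeta_0\}\ge0.394$. So with probability at least $0.388$ we have simultaneously that $\zeta\le\zeta_0$, that $\mathcal F$ is regular, and that $s\le s_*$.

By (4.3), with probability greater than $0.11$ we have both $\zeta\le\zeta_0$ and
$$\|W^{-1}\|\ge1/s\ge3^{1/\alpha}>2000r\,\zeta_0.$$
The last inequality holds because $(3/2)^{1/\alpha}=(2r)^{C_1\log(3/2)}$ and $C_1$ is large. On this event the algorithm fails, which is a contradiction. □

## 5 Lower bounds via randomized augmentation

### 5.1 The hard matrices

Keep the notation of Section 4, and put
$$K_1=\begin{pmatrix}O&Y\\Y^T&-\gamma I\end{pmatrix},\quad V_1=\begin{pmatrix}U\\O\end{pmatrix},\qquad K_2=YY^T,\quad V_2=U.$$
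For a symmetric $r\times r$ matrix $G'$ define the symmetric matrix
$$A_h(G')=\frac1{10}\begin{pmatrix}K_h&\gamma^{h-1/2}V_h\\ \gamma^{h-1/2}V_h^T&\gamma^hG'\end{pmatrix}.$$
Its order is at most $3m$. If $G'$ is known, then a query to $A_h(G')$ takes two queries to $X$. To obtain a matrix of order $n\ge3m$ we append an identity block, and we extend right-hand sides by zeros.

**Lemma 5.1.** *Assume that $\mathcal E$ holds, that $\|G'\|\le6$, and that $S'=G'-\Psi$ is positive definite. Write $A=A_h(G')$. Then $\|A\|\le1$ and*
$$\tfrac1{10}A^{-1}=\operatorname{diag}(K_h^{-1},O)+\gamma^{-h}N(S')^{-1}N^T,\qquad N=\begin{pmatrix}-\gamma^{h-1/2}K_h^{-1}V_h\\I_r\end{pmatrix}, \tag{5.1}$$
*where $\|K_h^{-1}\|\le42\gamma^{-h}$ and $\|N\|^2\le149$. For $h=2$ the matrix $A$ is positive definite.*

*Proof.* The eigenvalues of $K_2$ lie in $[\gamma^2/36,9]$. The eigenvalues of $K_1$ are $-\gamma$, with multiplicity $\nu$, and the roots of $\lambda^2+\gamma\lambda-\sigma^2$ for each singular value $\sigma$ of $Y$. The moduli of these roots lie between $\sigma^2/(\sigma+\gamma)\ge\sigma/7$ and $\sigma+\gamma$. This bounds $\|K_h^{-1}\|$ and $\|A\|$.

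We have $U^T(YY^T)^{-1}U=\Psi/\gamma$. Hence $\|Y^+U\|^2\le4/\gamma$ and $\|(YY^T)^{-1}U\|^2\le144/\gamma^3$. Moreover
$$K_1^{-1}V_1=\begin{pmatrix}\gamma(YY^T)^{-1}U\\Y^+U\end{pmatrix}.$$
For both values of $h$ it follows that $\|N\|^2\le149$ and $V_h^TK_h^{-1}V_h=\gamma^{1-h}\Psi$. So the Schur complement of $K_h$ in $10A$ is $\gamma^hS'$. Block inversion gives (5.1), and for $h=2$ both $K_h$ and its Schur complement are positive definite. □

Suppose that $2000\gamma^{-h}\le\kappa$ and that $\mathcal E$ holds. We record three consequences, the first two for the matrices extended to order $n$.

1. *$A_h(G)\in\mathbb A_h(n,0,\kappa,\theta)$.* Indeed, (5.1), Lemma 4.1 and Weyl's inequality give $\sigma_{r+1}(A^{-1})\le420\gamma^{-h}$ and $\sigma_i(A^{-1})\le1910\gamma^{-h}\theta_i^{-3/4}$ for $i\le r$.

2. *$A_h(5I)$ and $A_h(G+I)$ belong to $\mathbb A_h(n,0,\kappa,\emptyset)$.* Indeed, in both cases $S'\succeq I$.

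3. *A solution of $A_h(G')\mathbf x=\binom{\mathbf 0}{\mathbf f}$ with relative error $3\epsilon$ yields $(S')^{-1}\mathbf f$ with relative error $39\epsilon$.* Indeed, $\mathbf x=10\gamma^{-h}N(S')^{-1}\mathbf f$, the last block of $N$ is $I_r$, and $\|N\|\le13$.

### 5.2 The choice of dimensions

Let $n_0$ be a sufficiently large absolute constant.

**Lemma 5.2.** *Let $\theta$ be admissible, $\kappa\ge10^6$ and $n\ge n_0$. There are an integer $m$ and an admissible sequence $\theta'$, which is either an initial part of $\theta$ or a single number not less than $\theta_1$, such that*
$$m\ge20\nu,\qquad3m\le n,\qquad2000\gamma^{-h}\le\kappa,\qquad m=\Omega(\min\{n,\kappa^{1/h}\Delta\}).$$
*Here $\nu$ and $\gamma$ are defined from $\theta'$, and $\Delta$ is defined from $\theta$.*

*Proof.* If $60\lceil\Delta\rceil\le n$, let $\theta'=\theta$. Otherwise put $L=n/130$, and let $r'$ be the least index with $\sum_{i\le r'}\log(1/\theta_i)\ge L$. If $r'=1$, let $\theta'=(e^{-L})$. If $r'>1$, let $\theta'=(\theta_1,\dots,\theta_{r'})$; the sum is then less than $2L$ because its terms do not increase. In every case $60\nu\le n$, and either $\nu\ge\Delta$ or $\nu\ge L$. Take
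$$m=\big\lfloor\min\{n/3,\ \nu((\kappa/2000)^{1/h}-1)\}\big\rfloor.\qquad\square$$

Replacing $\theta$ by $\theta'$ only shrinks the input class, and it does not decrease the ratio of the first term to the last. We make this replacement in the proofs below without further mention. For $n<n_0$ our lower bounds say only that one query is needed. This is clear, because the classes contain both $I$ and $I/\kappa$, and for Corollary 5.1 also $\operatorname{diag}(\theta_1/\kappa,1,\dots,1)$.

### 5.3 Linear systems with tiny singular values

**Theorem 5.1.** *Let $\theta$ be admissible, $\kappa\ge10^6$ and $\epsilon\le\epsilon_0\theta_1/\theta_r$. Every $\epsilon$-solver for the symmetric matrices in $\mathbb A_h(n,0,\kappa,\theta)$ has cost $\Omega(\min\{n,\kappa^{1/h}\Delta\})$.*

*Proof.* Choose $m$ by Lemma 5.2, and amplify the solver by Fact 2.1. We use it to estimate $\|W^{-1}\|$ from $G$ and queries to $X$.

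Choose a uniformly random unit vector $\mathbf g\in\mathbb R^r$, and run the solver on $A_h(G)$ with $\mathbf f=D^{1/2}\mathbf g$. With probability at least $0.985$, the event $\mathcal E$ holds and the solver succeeds. We then obtain $\hat{\mathbf z}$ with $\|\hat{\mathbf z}-\mathbf z\|\le39\epsilon\|\mathbf z\|$, where $\mathbf z=S^{-1}\mathbf f=D^{-1/2}W^{-1}\mathbf g$. Therefore
$$\|D^{1/2}\hat{\mathbf z}-W^{-1}\mathbf g\|\le39\epsilon(\theta_r/\theta_1)^{1/4}\|W^{-1}\mathbf g\|\le\tfrac12\|W^{-1}\mathbf g\|.$$
By (2.3), $\|W^{-1}\mathbf g\|\ge\|W^{-1}\|/(1000\sqrt r)$ with probability at least $0.999$. So $\zeta=\|D^{1/2}\hat{\mathbf z}\|$ estimates $\|W^{-1}\|$ within a factor $2000r$ with probability greater than $0.9$. By Theorem 4.1, the cost of the solver is $\Omega(m)$. □

**Remark 5.1.** The matrix $A_h(G+I)-A_h(G)$ is diagonal, has rank at most $r$, and does not depend on $X$ or $W$. On $\mathcal E$, adding it moves all singular values into $[1/\kappa,1]$. So Theorem 5.1 remains true when the solver is given such an additive preconditioner.

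**Corollary 5.1.** *Let $\theta$ be admissible, $\theta_1=\dots=\theta_r$ and $\kappa\ge10^6$. Estimating $\sigma_n(A)$ within a factor $2$ with probability $2/3$, for all $A\in\mathbb A_h(n,0,\kappa,\theta)$, takes $\Omega(\min\{n,\kappa^{1/h}r\log(1/\theta_1)\})$ queries.*

*Proof.* Take $A=A_h(G)$. On $\mathcal E$, formula (5.1) and the bound $\|S\|\le1$ show that $\gamma^h\|A^{-1}\|/10$ lies between $\|S^{-1}\|$ and $191\|S^{-1}\|$. Here $S$ is a known multiple of $W$. Take the median of a constant number of estimates, and apply Theorem 4.1. □

### 5.4 Well conditioned systems with several right-hand sides

**Theorem 5.2.** *Let $\ell\ge1$, $\kappa\ge10^6$ and $\epsilon\le(2\ell)^{-2C_0}$. Suppose that, for every symmetric $A\in\mathbb A_h(n,0,\kappa,\emptyset)$ and any $\ell$ right-hand sides, an algorithm solves all $\ell$ systems to relative error $\epsilon$ with probability at least $2/3$. Then its cost is $\Omega(\min\{n,\ell\kappa^{1/h}\log(1/\epsilon)\})$.*

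*Proof.* The sequence of $\ell$ terms equal to $\epsilon^{1/2}$ is admissible. Lemma 5.2 gives an integer $m$ of the claimed order and a sequence of $r\le\ell$ equal terms $\theta_i\ge\epsilon^{1/2}$. Amplify the algorithm as in Fact 2.1, making the selection for each right-hand side separately.

Run it on $A_h(5I)$ with $\mathbf f=\mathbf e_1,\dots,\mathbf e_r$. On $\mathcal E$, the eigenvalues of $5I-\Psi$ lie in $[1,5]$. So, with probability at least $0.985$, we obtain $(5I-\Psi)^{-1}$ with an error of norm at most $39\epsilon\sqrt r$. Inversion gives $\Psi$, and hence $S=G-\Psi$, with an error of norm at most $2000\epsilon\sqrt r$. By Lemma 4.1,
$$2000\epsilon\sqrt r\le\tfrac12\epsilon^{3/8}\le\tfrac12\sigma_r(S).$$
We thus know $\|S^{-1}\|$, and therefore $\|W^{-1}\|$, within a factor $2$. Apply Theorem 4.1. □

## 6 Matching upper bounds and the complexity estimates

### 6.1 A Krylov algorithm

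For $h=1$ the following is Craig's method [C55].

**Algorithm 6.1. Projection of the solution onto a Krylov space.**

INPUT: *a vector $\mathbf b$, a positive integer $t$, and query access to a nonsingular matrix $A$, which is positive definite if $h=2$.*

OUTPUT: *an approximation to $\mathbf x=A^{-1}\mathbf b$.*

COMPUTATIONS:

1. *If $h=1$, compute $\mathbf v_j=(AA^T)^j\mathbf b$ for $0\le j<t$. If $h=2$, compute $\mathbf v_j=A^j\mathbf b$ for $0\le j<2t$. In both cases compute $\mathbf u_j=A^T\mathbf v_j$ along the way.*

2. *Output the orthogonal projection of $\mathbf x$ onto the span of the $\mathbf u_j$. It is determined by the numbers $\mathbf u_j^T\mathbf x=\mathbf v_j^T\mathbf b$.*

The algorithm makes at most $2t$ queries.

**Theorem 6.1** (cf. [AL86]). *For all parameters in Definition 2.1 and all $\epsilon\le1/2$, Algorithm 6.1 is a deterministic $\epsilon$-solver for $\mathbb A_h(n,k,\kappa,\theta)$ with*
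$$t=O\big(k+\kappa^{1/h}(r+\Delta+\log(1/\epsilon))\big).$$

*Proof.* Let $M=A^TA$ if $h=1$ and $M=A$ if $h=2$. Put $K=\kappa^{2/h}$. At most $k$ eigenvalues of $M$ exceed $1$. At most $r$ are less than $1/K$, and the $i$th smallest of these satisfies $K\lambda_i\ge\theta_i^2$.

Let $T_d$ be the Chebyshev polynomial of degree $d=\lceil\sqrt K\rceil$. The polynomial
$$w(x)=\frac{1-T_d(1-2x)}{2d^2x}$$
satisfies $w(0)=1$ and $|w(x)|\le1/(Kx)$ on $(0,1]$. Let $q$ be a shifted and scaled Chebyshev polynomial of degree $O(\sqrt K(\Delta+\log(1/\epsilon)))$ such that $q(0)=1$ and $|q|\le\epsilon e^{-2\Delta}/3$ on $[1/K,1]$. Put
$$p(x)=q(x)\prod_{\lambda_i>1}\Big(1-\frac x{\lambda_i}\Big)\prod_{\lambda_i<1/K}\Big[\Big(1-\frac x{\lambda_i}\Big)w(x)\Big].$$
On $[1/K,1]$, each factor of the first product lies in $[0,1]$, and the $i$th factor of the second has modulus at most $1/(K\lambda_i)\le\theta_i^{-2}$. Hence $p(0)=1$ and $\|p(M)\|\le\epsilon/3$. The degree of $p$ is at most a number $t$ of the stated order.

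For $h=1$, the vector $(I-p(M))\mathbf x$ lies in the span of the $\mathbf u_j$. For $h=2$, so does $(I-p(M))^2\mathbf x$. Both are within $\epsilon\|\mathbf x\|$ of $\mathbf x$. □

Running the algorithm $\ell$ times, or reading $A$ with $n$ queries, shows that Theorem 5.2 is sharp.

### 6.2 The main theorem

**Theorem 6.2.** *Let $h\in\{1,2\}$, $k+r<n$ and $\kappa\ge10^6$. Assume either that $r=0$ and $\epsilon\le\epsilon_0$, or that $\theta$ is admissible and $\epsilon\le\epsilon_0\theta_1/\theta_r$. Then the minimum cost of an $\epsilon$-solver for $\mathbb A_h(n,k,\kappa,\theta)$ is*
$$\Theta\Big(\min\Big\{n,\ k+\kappa^{1/h}\log\frac1{\epsilon\,\theta_1\cdots\theta_r}\Big\}\Big).$$
*The upper bound is attained deterministically, and the lower bound holds already for symmetric matrices.*

*Proof.* The upper bound follows from Theorem 6.1, since $r=O(\Delta)$ and since $n$ queries determine $A$.

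For the lower bound it suffices to treat the three terms $\kappa^{1/h}\Delta$, $\kappa^{1/h}\log(1/\epsilon)$ and $k$ separately, each capped at $n$. Theorem 5.1 gives the first, and Theorem 5.2 with $\ell=1$ gives the second.

For the third we may assume that $k\ge C_0$. By Theorem 5.1, a solver for $\mathbb A_2(k,0,10^6,(e^{-k}))$ has cost $\Omega(k)$. Multiply the matrices of this class by $10^6e^k$ and append an identity block. The resulting matrices lie in $\mathbb A_h(n,k,\kappa,\theta)$. □

**Remark 6.1.** Suppose all $\theta_i$ are equal. Treating the small singular values as part of the main interval gives the cost $O((\kappa/\theta_1)^{1/h}\log(1/\epsilon))$. So, for constant $\epsilon$ and large $n$, the formula of Theorem 6.2 can hold only if $1/\theta_1$ grows at least as a power of $r$. We have not tried to optimize $C_0$.

### 6.3 Extension to arbitrary lower bounds on the singular values

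**Theorem 6.3.** *Let $0<\mu_1\le\dots\le\mu_n\le1$, $\mu_1\le1/2$ and $\epsilon\le\epsilon_0$. Consider the $n\times n$ matrices $A$, positive definite if $h=2$, such that $\|A\|\le1$ and $\sigma_{n+1-i}(A)\ge\mu_i$ for all $i$. Put*
$$T=\min\big\{n,\ \min_i\,i\mu_i^{-1/h}\big\}.$$
*The minimum cost of an $\epsilon$-solver for this class is $\Omega(T)$ and $O(T\log\frac1{\epsilon\mu_1})$.*

*Proof.* For the upper bound take a minimizing index $i$, and apply Theorem 6.1 with $k=0$, $r=i-1$, $\kappa=1/\mu_i$ and $\theta_j=\mu_j/\mu_i$.

The class contains $I$ and $\operatorname{diag}(1/2,1,\dots,1)$, so one query is necessary. For the lower bound we may therefore assume that $T$ is large. Take $r=1$ and $\theta_1=2^{-C_0}$, so that $\nu$ is a large constant. Let $m=\lfloor cT\rfloor$ for a small constant $c$.

By the proof of Theorem 5.2, a solver has cost $\Omega(m)$ if its input class contains $A_h(5I)$, extended to order $n$, with probability at least $0.99$. It remains to verify this membership.

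For $1\le j\le m/2$, delete $j-1$ rows of $X$ and apply Theorem 2.1(b). By interlacing and a union bound, except with probability $2^{1-\nu}$ the $j$th smallest singular value of $Y$ is $\Omega(j/m)$ for all $j\le m/2$, and hence for all $j$. Assume that this event and $\mathcal E$ both hold.

By the description of the spectra in the proof of Lemma 5.1, $K_h$ then has $O(mx^{1/h})$ singular values in $(0,x]$, for every $x>0$. The same is true of $A_h(5I)$. Indeed, the second term of (5.1) has rank one, and the smallest singular value of $A_h(5I)$ is $\Omega(m^{-h})$.

Thus the $i$th smallest singular value of $A_h(5I)$ is $\Omega((i/m)^h)$, which is at least $\mu_i$ when $c$ is small enough. The appended singular values equal one. □

## References

[A+26] N. Amsel et al., Linear Systems and Eigenvalue Problems: Open Questions from a Simons Workshop, arXiv:2602.05394, version of August 2026.

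[AL86] O. Axelsson, G. Lindskog, On the Rate of Convergence of the Preconditioned Conjugate Gradient Method, *Numerische Mathematik*, **48**, 499–523, 1986.

[BHSW20] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The Gradient Complexity of Linear Regression, *Proc. Conference on Learning Theory (COLT)*, 2020.

[C55] E. J. Craig, The N-Step Iteration Procedures, *J. of Mathematics and Physics*, **34**, 64–73, 1955.

[CDLLN23] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan, Query Lower Bounds for Log-Concave Sampling, *Proc. IEEE Symposium on Foundations of Computer Science (FOCS)*, 2023.

[D83] J. D. Dixon, Estimating Extremal Eigenvalues and Condition Numbers of Matrices, *SIAM J. on Numerical Analysis*, **20**, 812–814, 1983.

[DEM26] M. Dereziński, E. N. Epperly, R. A. Meyer, The Matrix-Vector Complexity of $Ax=b$, preprint, 2026.

[DLNR25] M. Dereziński, D. LeJeune, D. Needell, E. Rebrova, Fine-Grained Analysis and Faster Algorithms for Iteratively Solving Linear Systems, *J. of Machine Learning Research*, **26**, 2025.

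[DMMM26] M. Dereziński, M. W. Mahoney, R. A. Meyer, C. Musco, From Smoothed Analysis to Backward Error: The Power of Adaptive Perturbations, arXiv:2611.18545, 2026.

[DS01] K. R. Davidson, S. J. Szarek, Local Operator Theory, Random Matrices and Banach Spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366, North-Holland, Amsterdam, 2001.

[DS25] M. Dereziński, A. Sidford, Approaching Optimality for Solving Dense Linear Systems with Low-Rank Structure, arXiv:2507.11724, 2025.

[HMT11] N. Halko, P. G. Martinsson, J. A. Tropp, Finding Structure with Randomness: Probabilistic Algorithms for Constructing Approximate Matrix Decompositions, *SIAM Review*, **53**, 217–288, 2011.

[M82] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, New York, 1982.

[N92] A. S. Nemirovsky, Information-Based Complexity of Linear Operator Equations, *J. of Complexity*, **8**, 153–175, 1992.

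[PQZ11] V. Y. Pan, G. Qian, A.-L. Zheng, Randomized and Derandomized Matrix Computations, Tech. Report TR-2011007, Graduate Center, City University of New York, 2011.

[SER18] M. Simchowitz, A. El Alaoui, B. Recht, Tight Query Complexity Lower Bounds for PCA via Finite Sample Deformed Wigner Law, *Proc. ACM Symposium on Theory of Computing (STOC)*, 2018.

[SW08] R. Schneider, W. Weil, *Stochastic and Integral Geometry*, Springer, Berlin, 2008.
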